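\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Finite prediction of rank-deficient time series]
{Finite prediction and a Szeg\H{o} theorem for rank-deficient stationary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the spectral density matrix of a stationary time series is singular, the Kolmogorov--Szeg\H{o} formula gives zero and says nothing about the speed of prediction from a finite past. We determine the exponential rates of finite prediction in every dimension and rank, assuming that the range of the density is piecewise algebraic and that the series satisfies no finite linear relation. The rates depend only on the range, through an extremal problem for subharmonic filtrations. We also obtain the $n^2$ term of the logarithm of the block Toeplitz determinants and the limiting distribution of the exponentially small eigenvalues. The rates need not exist for a density that is merely real analytic. As an application, Brillinger's low rank approximations of a generic vector moving average or autoregression are deterministic, and their prediction rates are values of a Green function on the spectral curve.
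\end{abstract}

\maketitle

\section{Introduction}

Let $\{\X_t\}_{t\in\ZZ}$ be a centered, complex, $d$-dimensional weakly stationary time series with a spectral density matrix $f$, so that
\[
C(h)=\E(\X_{t+h}\X_t^*)=\int_{-\pi}^{\pi}e^{ih\omega}f(\omega)\,d\omega .
\]
Write $\Sigma_n$ for the error covariance matrix of the best linear prediction of $\X_0$ from $\X_{-1},\dots,\X_{-n}$. These matrices decrease to the covariance matrix $\Sigma$ of the innovations. The series is deterministic (singular) exactly when $\Sigma=0$. If it is regular, then $\rk\Sigma=\rk f(\omega)$ a.e. The block Toeplitz covariance matrix $T_n$ of $(\X_1,\dots,\X_n)$ satisfies
\begin{equation}\label{eq:product}
\det T_n=\prod_{m=0}^{n-1}\det\Sigma_m .
\end{equation}

For $\log\det f\in L^1$ the theory is classical, see Wiener and Masani (1957). The Kolmogorov--Szeg\H{o} formula
\[
\det\Sigma=(2\pi)^d\exp\int_{-\pi}^{\pi}\log\det f(\omega)\,\frac{d\omega}{2\pi}
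\]
holds, and $\log\det T_n=n\log\det\Sigma+o(n)$. When $\det f$ vanishes on a set of positive measure, the formula shows only that $\det\Sigma_n\to0$.

For $d=1$ the speed of this convergence is known. Rosenblatt (1957) showed that $\Sigma_n^{1/n}\to\sin^2(\alpha/2)$ if $f$ is positive and continuous on an arc of length $2\alpha$ and is zero elsewhere. More general supports lead to the transfinite diameter, see the survey of Babayan and Ginovyan (2022). The exponentially small eigenvalues of $T_n$ for the indicator of an arc were described by Slepian (1978).

For $d>1$ the density may be singular at every frequency, while its nonzero eigenvalues stay away from zero. Regularity then depends on how the range of $f(\omega)$ turns with $\omega$, see Wiener and Masani (1959) and Rozanov (1967). Szabados (2022) proved that constant rank, log-integrable nonzero eigenvalues and eigenvectors in $H^\infty$ imply regularity. Under these conditions he showed that the low rank approximations of Brillinger (1981) are regular too. He introduced the class of \emph{type (3)} non-regular processes, for which only the third condition fails, and proposed a candidate for one. He also asked whether every regular series satisfies the third condition; the question is repeated in Szabados (2023).

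Our purpose is to give the quantitative theory for singular densities. Suppose that the range of $f$ is piecewise an algebraic function of $z=e^{-i\omega}$. The nonzero eigenvalues may be arbitrary integrable functions, and the rank may change from arc to arc. We prove the following.
\begin{itemize}
\item[(1)] If the variables $X_t^j$ satisfy no finite linear relation, then there are numbers $0\le g_1\le\dots\le g_d<\infty$, depending only on the range of $f$, such that
\[
\lim_{n\to\infty}\lambda_j(\Sigma_n)^{1/n}=e^{-2g_j},\qquad
\lim_{n\to\infty}\frac{\log\det T_n}{n^2}=-(g_1+\dots+g_d).
\]
Here $\lambda_j$ denotes the $j$th largest eigenvalue. The $g_j$ are characterized by an extremal problem (Theorems \ref{th:main} and \ref{th:szego}).
\item[(2)] For every $t>0$ the proportion of eigenvalues of $T_n$ below $e^{-2nt}$ converges, and we identify the limit (Theorem \ref{th:szego}).
\item[(3)] If the nonzero eigenvalues are log-integrable, then each linear combination of the components of $\X_0$ either has a nonzero innovation or is predicted with exponentially small error. Analytic continuation of the range in the unit disc decides which (Theorem \ref{th:class}).
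\item[(4)] If $f$ is rational and its characteristic polynomial is irreducible, then every Brillinger approximation of rank $1\le k<d$ is deterministic. Its exponents $g_j$ are values of an ordinary Green function (Theorem \ref{th:pca}). Irreducibility is generic among moving averages and among autoregressions of any positive order.
\end{itemize}
Results (1) and (2) are proved under a weaker hypothesis, which allows finitely many transcendental singularities. We obtain $n$th root asymptotics only. We solve the extremal problem explicitly for $d=1$ and in case (4).

In rank one, finite prediction is a least squares version of Hermite--Pad\'e approximation. The closest earlier results belong to that subject. Gonchar and Rakhmanov (1989) and Stahl (1997) treat rational approximation of multivalued functions, which corresponds to $d=2$. Nuttall (1984) and Komlov et al.\ (2017) treat $d$ functions on a surface with exactly $d$ sheets. These works rely on extremal cuts or on a prescribed division of a surface into sheets. We need no relation between $d$, the rank and the number of branches, and we construct no cuts. The main tool is Lemma \ref{le:key}, a maximum principle for filtrations. As far as we know, (1) and (2) are new in this generality. Their qualitative counterpart, that a branch point in the disc prevents regularity, already follows from Rozanov's criterion.

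\section{Generic rank-deficient processes}

Let $\DD$ be the open unit disc and $\TT$ its boundary. We identify $\omega$ with $z=e^{-i\omega}\in\TT$. For a polynomial row vector $P(z)=\sum_jb_jz^j$ put
\[
\|P\|_f^2=\int_{-\pi}^{\pi}PfP^*\,d\omega=\E\Big|\sum_jb_j\X_{-j}\Big|^2 .
\]
Then, for every constant row vector $a$,
\begin{equation}\label{eq:min}
a\Sigma_na^*=\min\{\|P\|_f^2:\ \deg P\le n,\ P(0)=a\}.
\end{equation}

Let $S\subset\CC\setminus\{0\}$ be finite. Let $z:R\to\CC\setminus S$ be a connected normal covering, branched at most over $0$, with group of deck transformations $G$. Denote by $\M$ the field of meromorphic functions on $R$, by $V=\M^d$ the space of columns, and by $V^*$ the space of rows.

For a subspace $U\subset V$ and $\xi\in R$, let $U(\xi)\subset\CC^d$ consist of the values at $\xi$ of those members of $U$ that have no pole there. The functions without a pole at $\xi$ form a discrete valuation ring. Hence $\dim U(\xi)=\dim U$. Moreover, every chain of subspaces is spanned by initial segments of a basis which is holomorphic at $\xi$ and has linearly independent values there.

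We use two conditions.
\begin{itemize}
\item[(A)] For some covering as above, $\TT$ is the union of a nonempty finite set and finitely many disjoint open arcs avoiding $S$, with the following property. For each lift $\Gamma\subset R$ of each arc there is a subspace $E_\Gamma\subset V$ such that $\ran f(z(\xi))=E_\Gamma(\xi)$ for a.e.\ $\xi\in\Gamma$.
\item[(B)] The subspaces $E_\Gamma$ together span $V$.
\end{itemize}
It is enough to check (A) on one lift of each arc, because $G$ permutes the lifts transitively.

We call the range of $f$ \emph{piecewise algebraic} if, on each of finitely many arcs, it is a.e.\ spanned by vectors of algebraic functions of $z$. Then (A) holds with a finite covering. In this case (B) says exactly that the $X_t^j$ satisfy no finite linear relation. Indeed, a polynomial row $P$ with $Pf=0$ a.e.\ annihilates every $E_\Gamma$. Conversely, the annihilator of $\sum E_\Gamma$ is $G$-invariant and has an algebraic basis. Its reduced echelon basis is therefore rational, and we can clear denominators. Condition (A) also allows functions such as $(1-z)^\alpha$ and $\log(2-z)$.

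The constant $-\infty$ counts as subharmonic, and $(\,\cdot\,)^\star$ denotes upper semicontinuous regularization. We use the following facts from Ransford (1995, Chapter 3). For a family of subharmonic functions locally uniformly bounded above, the regularized supremum is subharmonic. The same is true of the regularized upper limit of such a sequence, and regularization changes it only on a polar set. A subharmonic function bounded above on the complement of a finite subset of $\CC$ is constant.

\subsection{Subharmonic filtrations}

In this subsection $V$ is any finite-dimensional vector space over any field. A \emph{filtration} is a function $p:V\to[-\infty,\infty)$ such that
\[
p(0)=-\infty,\qquad p(\phi v)=p(v)\ \text{ for scalars }\phi\ne0,\qquad p(v+v')\le\max\{p(v),p(v')\}.
\]
The sets $\{p\le c\}$ form a finite chain of subspaces. A basis $(e_i)$ is \emph{adapted} to $p$ if each of these subspaces is spanned by a part of it. Then
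\[
p\Big(\sum_i\phi_ie_i\Big)=\max\{p(e_i):\phi_i\neq0\}.
\]
Any two chains of subspaces have a common adapted basis.

For filtrations $p$ of $V$ and $q$ of $V^*$ define
\begin{equation}\label{eq:delta}
\delta(p,q)=\inf_{(e_i)}\ \max_i\,\{p(e_i)+q(e_i^*)\},
\end{equation}
where $(e_i)$ runs over the bases of $V$ and $(e_i^*)$ is the dual basis. If $V=0$, put $\delta=-\infty$.

\emph{The infimum is attained at every basis adapted to $p$.} To see this, let $(e_i)$ be adapted, and let $(v_j)$ be any basis, with dual basis $(w_j)$. Since $e_i^*=\sum_je_i^*(v_j)w_j$, there is a $j$ with $e_i^*(v_j)\ne0$ and $q(w_j)\ge q(e_i^*)$. For this $j$ we also have $p(v_j)\ge p(e_i)$. By symmetry, the infimum is also attained whenever the dual basis is adapted to $q$.

A family $p=(p_\xi)$ of filtrations, indexed by the points of a Riemann surface, is \emph{subharmonic} if $p(v):\xi\mapsto p_\xi(v)$ is subharmonic for each fixed $v$.

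\begin{lem}\label{le:key}
If $p$ and $q$ are subharmonic families of filtrations of $V$ and $V^*$, then $\xi\mapsto\delta(p_\xi,q_\xi)$ is subharmonic.
\end{lem}

\begin{proof}
The assertion is local, so we work in a plane disc $B$. Formula \eqref{eq:delta} commutes with pointwise decreasing limits of $p$ and $q$, and such limits preserve subharmonicity. We use this twice.

First replace $p(v)$ by $\max\{p(v),-k\}$ for $v\ne0$, and do the same with $q$. Upper bounds on one basis apply to all vectors. After shrinking $B$, we may thus assume that $p$ and $q$ are uniformly bounded on nonzero vectors.

Next, for $v\ne0$ put
\[
p^\epsilon_\xi(v)=\sup_{\eta\in B}\big\{p_\eta(v)-|\xi-\eta|^2/\epsilon\big\},
\]
and define $q^\epsilon$ in the same way. These are filtrations, and they decrease to $p$ and $q$ as $\epsilon\downarrow0$, by upper semicontinuity. The functions $p^\epsilon(v)$ are Lipschitz, uniformly in $v$, and $p^\epsilon(v)+|\xi|^2/\epsilon$ is convex. On a smaller disc and for small $\epsilon$, only $\eta=\xi+h$ with $h$ in a fixed small disc matters in the supremum. There $p^\epsilon(v)$ is a continuous supremum of the subharmonic functions $p_{\xi+h}(v)-|h|^2/\epsilon$, so it is subharmonic. We may therefore assume that $p$ and $q$ themselves have all these properties. Write $\delta(\xi)=\delta(p_\xi,q_\xi)$.

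We claim that $\delta+2|\xi|^2/\epsilon$ is convex. Given $\xi_0$ and $\xi_1$, choose one basis $(e_i)$ adapted to both $p_{\xi_0}$ and $p_{\xi_1}$. The convex function
\[
\max_i\{p_\xi(e_i)+q_\xi(e_i^*)\}+2|\xi|^2/\epsilon
\]
majorizes $\delta+2|\xi|^2/\epsilon$ everywhere and equals it at $\xi_0$ and $\xi_1$. This proves the claim.

If $c$ is not a value of $p_{\xi_0}$, then the subspace $\{p_\xi\le c\}$ is constant for $\xi$ near $\xi_0$, by the uniform Lipschitz bound. So every such subspace occurs at a rational point, and only countably many chains occur in the whole disc. Choose an adapted basis for each chain. Then the disc is a countable union of closed sets, on each of which $\delta$ agrees with a single function
\[
u=p(e_i)+q(e_i^*).
\]
Each such $u$ is subharmonic, and it becomes convex after adding $2|\xi|^2/\epsilon$.

By Alexandrov's theorem, a convex function has a second order Taylor expansion a.e. Its distributional Laplacian is a non-negative measure, whose absolutely continuous part is the Laplacian of that expansion (Evans and Gariepy, 1992, Sections 6.3 and 6.4). The expansions of $\delta$ and $u$ agree at almost every density point of $\{\delta=u\}$. Hence the absolutely continuous part of $\Delta\delta$ is non-negative. Its singular part is non-negative by the claim. Thus $\delta$ is subharmonic.
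\end{proof}

\begin{rem}
For $\dim V=2$ the lemma is closely related to the potential theoretic form of the second main theorem in Eremenko and Sodin (1992). The regularization in the proof is the sup-convolution from the theory of viscosity solutions, see Crandall, Ishii, and Lions (1992). The use of two dual envelopes below follows the idea of Coifman and Semmes (1993) for families of norms.
\end{rem}

\subsection{The Green filtration}

Assume (A) and return to $V=\M^d$. A family of filtrations is \emph{equivariant} if $p_{\gamma\xi}(v)=p_\xi(v\circ\gamma)$ for all $\gamma\in G$. Fix $\tau\in(0,\infty]$. This parameter will describe observation noise of size $e^{-n\tau}$, and $\tau=\infty$ will mean that there is no noise.

Let $\PP^\tau$ be the class of equivariant subharmonic families of filtrations of $V$, defined on $R$, such that
\begin{itemize}
\item[(P1)] $p(v)\le\log^+|z|+C$ for all $v$, with a finite constant $0\le C\le\tau$;
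\item[(P2)] $p(v)\le0$ on $\Gamma$ whenever $v\in E_\Gamma$.
\end{itemize}
Let $\QQ^\tau$ be the class of equivariant subharmonic families of filtrations of $V^*$, defined on $R\setminus z^{-1}(\TT)$, such that
\begin{itemize}
\item[(Q1)] $q(w)\le-\log^+|z|$ for all $w$;
\item[(Q2)] $\max\{q(w),-\tau\}$ extends subharmonically across $\Gamma$ whenever $w$ belongs to the annihilator $E_\Gamma^\perp$.
\end{itemize}
The class $\QQ^\tau$ contains $q\equiv-\infty$, and all its defining properties pass to regularized suprema. So it has a largest member,
\[
Q^\tau(w)=\Big(\sup_{q\in\QQ^\tau}q(w)\Big)^\star ,
\]
which we call the \emph{Green filtration}. It involves $f$ only through its range.

\begin{pro}\label{pr:compare}
If $p\in\PP^\tau$ and $q\in\QQ^\tau$, then $\delta(p_\xi,q_\xi)\le0$ at every $\xi\in R\setminus z^{-1}(\TT)$.
\end{pro}

\begin{proof}
It suffices to prove this for $(1-\eta)p$ with $0<\eta<1$, since we may then let $\eta\to0$ in a basis adapted to $p_\xi$. So we may assume that $C<\tau$ in (P1), and that
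\begin{equation}\label{eq:decay}
\delta(p,q)\le C-\eta\log^+|z| .
\end{equation}
Fix $c>0$ and put $u=\max\{\delta(p,q),c\}$. By Lemma \ref{le:key}, $u$ is subharmonic off $z^{-1}(\TT)$. We show that it extends subharmonically across each $\Gamma$.

Write $E=E_\Gamma$. By (P1), (P2) and upper semicontinuity, each point of $\Gamma$ lies in a small disc $B$ on which $p<\tau$ on $V$ and $p<c$ on $E$. Therefore
\[
\bar p(v+E)=\max\{p(v),c\},\qquad v\notin E,
\]
is a well-defined subharmonic family of filtrations of $V/E$ on $B$. For nonzero $w\in E^\perp=(V/E)^*$, let $\bar q(w)$ be the extension in (Q2). This is a family of filtrations on all of $B$, because a subharmonic function at a point of $\Gamma$ is the upper limit of its values off $\Gamma$.

For $\xi\in B\setminus\Gamma$, take a basis $(e_i)$ adapted to $p_\xi$ and containing a basis of $E$. If $e_i\in E$, then $p(e_i)+q(e_i^*)<c$. The other $e_i$ give a basis of $V/E$ adapted to $\bar p_\xi$. For these, $\bar p(e_i)+\bar q(e_i^*)$ is the largest of
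\[
p(e_i)+q(e_i^*),\qquad c+q(e_i^*),\qquad p(e_i)-\tau,\qquad c-\tau ,
\]
and the last three are at most $c$. Hence $u=\max\{\delta(\bar p,\bar q),c\}$ on $B\setminus\Gamma$. The right side is subharmonic on $B$ by Lemma \ref{le:key}.

The extended function $u$ is $G$-invariant. It descends to a subharmonic function on the complement of a finite subset of $\CC$. By \eqref{eq:decay} it is bounded above and equals $c$ near infinity, so $u\equiv c$. Letting $c\to0$ gives $\delta\le0$ away from finitely many fibers of $z$. The sub-mean value inequality covers those fibers as well.
\end{proof}

\subsection{The rates of finite prediction}

Fix a point $o\in R$ over $z=0$. Choose a basis $w_1,\dots,w_d$ of $V^*$ which is adapted to $Q^\tau_o$ and holomorphic at $o$, with linearly independent values $a_j=w_j(o)$. Put
\begin{equation}\label{eq:gj}
g_j(\tau)=-Q^\tau_o(w_j),\qquad\text{numbered so that}\qquad 0\le g_1(\tau)\le\dots\le g_d(\tau).
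\end{equation}
Let $\Sigma_n^\tau$ be the matrix $\Sigma_n$ belonging to the density $f_n=f+e^{-2n\tau}I$. In particular, $\Sigma_n^\infty=\Sigma_n$.

\begin{thm}\label{th:main}
Assume \textup{(A)} and let $\tau\in(0,\infty]$. If $\tau=\infty$, assume \textup{(B)} as well. Then the numbers $g_j=g_j(\tau)$ are finite. For every $\epsilon>0$, all large $n$ and all rows $a=\sum_j\alpha_ja_j$,
\begin{equation}\label{eq:main}
e^{-\epsilon n}\sum_{j=1}^d|\alpha_j|^2e^{-2ng_j}\ \le\ a\Sigma_n^\tau a^*\ \le\ e^{\epsilon n}\sum_{j=1}^d|\alpha_j|^2e^{-2ng_j}.
\end{equation}
Consequently $(a\Sigma_n^\tau a^*)^{1/n}$ converges for every $a$, and $\lambda_j(\Sigma_n^\tau)^{1/n}\to e^{-2g_j}$ for $j=1,\dots,d$.
\end{thm}

\begin{proof}
\emph{Step 1: polynomials give members of $\PP^\tau$.} Let $P_n$ be polynomial rows with $\deg P_n\le n$, where $n$ runs through an infinite set. Suppose that
\[
\limsup\tfrac1n\log\max_{\TT}|P_n|\le C<\infty,\qquad
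\limsup\tfrac1n\log\|P_n\|_f\le b .
\]
Away from the poles of $v\in V$ define
\begin{equation}\label{eq:limit}
p(v)=\Big(\limsup_n\tfrac1n\log|P_nv|\Big)^\star .
\end{equation}
This function is subharmonic. Multiplying $v$ by a nonzero member of $\M$ does not change it outside a discrete set. Hence it extends across the poles of $v$ and is unchanged by such multiplication. We obtain an equivariant subharmonic family of filtrations. The maximum principle for $P_n$ and $z^{-n}P_n$ gives $p\le C+\log^+|z|$.

We claim that
\begin{equation}\label{eq:boundary}
p(v)\le b\quad\text{on }\Gamma,\qquad v\in E_\Gamma .
\end{equation}
Almost everywhere on $\Gamma$ we have $|P_nv|^2\le(P_nfP_n^*)(v^*f^+v)$, where $f^+$ is the Moore--Penrose inverse. For every $b'>b$ the series $\sum_ne^{-2nb'}P_nfP_n^*$ is integrable, so it converges a.e. Polar sets have length zero, and so $p(v)\le b$ a.e.\ on $\Gamma$. Harmonic measure in a half-disc is absolutely continuous with respect to length. Harmonic majorization on each side of $\Gamma$ therefore shows that the upper limit of $p(v)$ from that side is at most $b$ at every point of $\Gamma$. The sub-mean value inequality now gives \eqref{eq:boundary}.

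\emph{Step 2: an a priori bound.} There is a finite $C$, with $0\le C\le\tau$, such that
\begin{equation}\label{eq:apriori}
\max_{\TT}|P|\le\sqrt{n+1}\,e^{Cn}\|P\|_{f_n},\qquad\deg P\le n,
\end{equation}
for all large $n$. For finite $\tau$, take $C=\tau$ and use the Cauchy--Schwarz inequality.

Let $\tau=\infty$, and suppose that there is no such $C$. Then along some sequence there are $P_n$ with $\max_\TT|P_n|=1$ and $\frac1n\log\|P_n\|_f\to-\infty$. By \eqref{eq:boundary}, for $v\in E_\Gamma$ the function $p(v)$ equals $-\infty$ on $\Gamma$, and hence on all of $R$. By (B), $p\equiv-\infty$ on $V$. Apply Hartogs' lemma to the coordinates of $P_n$. It shows that $P_n\to0$ uniformly on a circle of radius greater than $1$ that avoids $S$. This contradicts the maximum principle.

In particular, \eqref{eq:min} and \eqref{eq:apriori} give $\Sigma_n^\tau\ge(n+1)^{-1}e^{-2Cn}I$ for large $n$.

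\emph{Step 3: the upper bound.} Fix $j$ and put $\sigma_n^2=a_j\Sigma_n^\tau a_j^*$. Let $P_n$ attain the minimum in \eqref{eq:min} for $f_n$ and $a_j$, and put $y_n=f_nP_n^*/\sigma_n$ on $\TT$. With $\zeta=e^{-i\omega}$, the normal equations give
\[
\int\zeta^ky_n\,d\omega=0\quad(1\le k\le n),\qquad a_j\int y_n\,d\omega=\sigma_n .
\]
Also $\int|y_n|\,d\omega\le(\int\tr f_n\,d\omega)^{1/2}\le C_1$. Consider the Cauchy integral
\[
Y_n(z)=\int_{-\pi}^{\pi}\frac{\zeta\,y_n(\zeta)}{\zeta-z}\,d\omega,\qquad |z|\ne1 .
\]
Expanding it at $0$ and at infinity, we find
\[
a_jY_n(0)=\sigma_n,\qquad |Y_n(z)|\le\frac{C_1\min\{1,|z|^{-n}\}}{\big||z|-1\big|}.
\]
As in Step 1, $q(w)=(\limsup\frac1n\log|wY_n|)^\star$ defines an equivariant subharmonic family of filtrations off $z^{-1}(\TT)$. It satisfies (Q1).

To check (Q2), let $w\in E_\Gamma^\perp$. Take a small disc $B$ about a point of $\Gamma$, and identify it with its projection. After multiplication by a scalar function, $w$ is holomorphic near $\overline B$. With $J=\TT\cap\overline B$ we have
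\[
w(z)Y_n(z)=h_n(z)+\int_J\frac{\zeta\,w(\zeta)y_n(\zeta)}{\zeta-z}\,d\omega ,
\]
where
\[
h_n(z)=w(z)\int_{\TT\setminus J}\frac{\zeta\,y_n(\zeta)}{\zeta-z}\,d\omega
+\int_J\frac{w(z)-w(\zeta)}{\zeta-z}\,\zeta\,y_n(\zeta)\,d\omega .
\]
The functions $h_n$ are holomorphic in $B$ and locally bounded, uniformly in $n$. On $J$ we have $wf=0$ a.e., so $wy_n=e^{-2n\tau}wP_n^*/\sigma_n$. Since $e^{-n\tau}\|P_n\|_{L^2}\le\sigma_n$, it follows that $wY_n-h_n=O(e^{-n\tau})$ locally uniformly in $B\setminus J$. For $\tau=\infty$ this difference is zero. Therefore
\[
\max\{q(w),-\tau\}=\max\Big\{\big(\limsup\tfrac1n\log|h_n|\big)^\star,-\tau\Big\}
\qquad\text{on }B\setminus J,
\]
and the right side is subharmonic in $B$.

Thus $q\in\QQ^\tau$, and
\[
\limsup\tfrac1n\log\sigma_n=\limsup\tfrac1n\log|w_j(o)Y_n(0)|\le q_o(w_j)\le Q_o^\tau(w_j)=-g_j .
\]
With Step 2, this shows that $g_j$ is finite. Since $a\Sigma_n^\tau a^*\le d\sum_j|\alpha_j|^2a_j\Sigma_n^\tau a_j^*$, it also proves the upper bound in \eqref{eq:main}.

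\emph{Step 4: the lower bound.} Let $(v_j)$ be the basis dual to $(w_j)$. It is holomorphic at $o$, and $\alpha_j=av_j(o)$. Fix $j$. Let $P_n$ maximize $|P(0)v_j(o)|$ subject to $\deg P\le n$ and $\|P\|_{f_n}\le1$. By Steps 1 and 2, the family \eqref{eq:limit} belongs to $\PP^\tau$. Since $(w_j)$ is adapted to $Q_o^\tau$, Proposition \ref{pr:compare} gives $p_o(v_j)+Q_o^\tau(w_j)\le0$. Hence
\[
\limsup\tfrac1n\log|P_n(0)v_j(o)|\le p_o(v_j)\le g_j .
\]
By \eqref{eq:min}, this says that $|\alpha_j|^2\le e^{2ng_j+o(n)}a\Sigma_n^\tau a^*$, uniformly in $a$. Summing over $j$ proves the lower bound. The assertion about eigenvalues follows from \eqref{eq:main} and the Courant--Fischer principle.
\end{proof}

\begin{rem}\label{re:verify}
Proposition \ref{pr:compare} gives a way to verify a guess for $Q^\tau$. Suppose that $p\in\PP^\tau$ and $q\in\QQ^\tau$. Suppose also that at $\xi$ there are dual bases, adapted to $p_\xi$ and $q_\xi$, with $q_\xi(e_i^*)=-p_\xi(e_i)$. Then the proposition gives $Q^\tau_\xi(e_i^*)\le q_\xi(e_i^*)$ for all $i$. Hence $Q_\xi^\tau\le q_\xi$, and equality holds because $Q^\tau$ is the largest member of $\QQ^\tau$.
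\end{rem}

\subsection{A Szeg\H{o} theorem}

Put $\Lambda(\tau)=g_1(\tau)+\dots+g_d(\tau)$.

\begin{thm}\label{th:szego}
Assume \textup{(A)}.
\begin{itemize}
\item[(a)] The function $\Lambda$ is non-decreasing and $d$-Lipschitz on $(0,\infty)$. For every $t>0$,
\[
\lim_{n\to\infty}\frac1n\#\{i:\lambda_i(T_n)<e^{-2nt}\}=t\int_t^\infty\frac{\Lambda'(\tau)}{\tau^2}\,d\tau .
\]
\item[(b)] If \textup{(B)} also holds, then $\log\det T_n=-\Lambda(\infty)\,n^2+o(n^2)$.
\end{itemize}
\end{thm}

\begin{proof}
By Theorem \ref{th:main},
\[
\Lambda_m(\tau):=-\frac1{2m}\log\det\Sigma_m^\tau\longrightarrow\Lambda(\tau).
\]
Under (B) all $T_n$ are positive definite, by \eqref{eq:apriori}. So (b) follows from \eqref{eq:product}.

For $0<\epsilon'\le\epsilon$ we have $f+\epsilon'I\le f+\epsilon I\le(\epsilon/\epsilon')(f+\epsilon'I)$. By \eqref{eq:min}, each $\Lambda_m$ is therefore non-decreasing and $d$-Lipschitz on $(0,\infty)$. The same is true of $\Lambda$, and the convergence is locally uniform.

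Apply \eqref{eq:product} to $f+e^{-2nt}I$. Its prediction error matrices lie between $2\pi e^{-2nt}I$ and a fixed multiple of $I$. By bounded convergence,
\begin{align*}
-\frac1{2n^2}\log\det(T_n+2\pi e^{-2nt}I)
&=\frac1n\sum_{m=1}^{n-1}\frac mn\Lambda_m\Big(\frac{nt}m\Big)+O(n^{-1})\\
&\longrightarrow H(t):=\int_0^1s\Lambda(t/s)\,ds .
\end{align*}
Put $x_i=\max\{0,-\frac1{2n}\log\lambda_i(T_n)\}\in[0,\infty]$. Since $\lambda_i(T_n)\le\tr T_n=O(n)$,
\[
\log\big(\lambda_i(T_n)+2\pi e^{-2nt}\big)=-2n\min\{x_i,t\}+O(\log n).
\]
So the concave functions $\frac1n\sum_i\min\{x_i,t\}$ converge to $H(t)$. The limit is continuously differentiable, with $H'(t)=t\int_t^\infty\Lambda'(\tau)\tau^{-2}d\tau$. Hence their right derivatives $\frac1n\#\{i:x_i>t\}$ converge to $H'(t)$. This is (a).
\end{proof}

\subsection{Classification of processes with algebraic range}

Let the range of $f$ be piecewise algebraic, and take a finite covering in (A). Let $R_+$ be the component of $z^{-1}(\DD)$ containing $o$. Define
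\[
N=\bigcap_{\Gamma\subset\partial R_+}E_\Gamma .
\]
Thus $N$ is the intersection of all the continuations of the range of $f$ along paths in $\DD$. It is invariant under the deck transformations that preserve $R_+$, so it defines a single-valued algebraic family of subspaces in $\DD$. Every arc has a lift in $\partial R_+$. Hence the boundary values of this family lie in $\ran f$ a.e.

Let $\mu(\omega)$ be the smallest nonzero eigenvalue of $f(\omega)$, with $\mu=1$ where $f=0$.

\begin{thm}\label{th:class}
Assume that the range of $f$ is piecewise algebraic, and let $a$ be a constant row.
\begin{itemize}
\item[(a)] If $a$ annihilates $N(o)$, then $\limsup(a\Sigma_na^*)^{1/n}<1$.
\item[(b)] If $\log\mu\in L^1$ and $a$ does not annihilate $N(o)$, then $a\Sigma a^*>0$.
\end{itemize}
In particular, if $\log\mu\in L^1$, then $\ran\Sigma=N(o)$, and the process is deterministic exactly when $N=0$.
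\end{thm}

\begin{proof}
(a) Take $\tau=1$. Let $\Gamma\subset\partial R_+$ and $w\in E_\Gamma^\perp$. Form the union of $R_+$, $\Gamma$ and the component of $\{|z|>1\}$ adjacent to $\Gamma$. On this connected open set, $\max\{Q^1(w),-1\}$ is subharmonic and non-positive. It is negative where $|z|>1$, by (Q1), so it is negative throughout. Hence $Q^1_o<0$ on $\sum_{\Gamma\subset\partial R_+}E_\Gamma^\perp=N^\perp$.

Now $a=w(o)$ for some $w\in N^\perp$ holomorphic at $o$. The expansion of $w$ in the basis of \eqref{eq:gj} contains only those $w_j$ with $g_j(1)>0$, and its coefficients are holomorphic at $o$. Since $\Sigma_n\le\Sigma_n^1$, the claim follows from \eqref{eq:main}.

(b) Choose $x\in N(o)$ with $ax\ne0$. Choose also $\dim N$ coordinates onto which $N(o)$ projects isomorphically. There is a unique member of $N$ whose entries in these coordinates are the corresponding constant entries of $x$. By uniqueness it is single-valued in $\DD$. It is algebraic and has the value $x$ at $0$. Multiplying it by a suitable polynomial, we get a bounded holomorphic column $v$ in $\DD$, with $v(0)=x$ and $v\in\ran f$ a.e.\ on $\TT$.

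Then $PfP^*\ge c\mu|Pv|^2$ a.e., with a constant $c>0$ independent of $P$. Jensen's inequality and the subharmonicity of $\log|Pv|$ give
\[
\|P\|_f^2\ge2\pi c\,|P(0)x|^2\exp\int_{-\pi}^{\pi}\log\mu\,\frac{d\omega}{2\pi}.
\]
Now apply \eqref{eq:min}.
\end{proof}

Suppose in addition that the rank $r$ is constant and that $\log\mu\in L^1$. If the range is not the boundary value of one single-valued family in $\DD$, then $\dim N<r$. The process is then non-regular of type (3) in the classification of Szabados (2022).

\subsection{Examples}

\subsubsection{A scalar process}
Let $d=1$, and let $f$ be positive a.e.\ on a nonempty finite union $K$ of nondegenerate closed arcs and zero elsewhere. Let $g_K$ be the Green function of the complement of $K$ with pole at infinity. Remark \ref{re:verify} applies to $p=g_K$ and $q=-g_K$, with $\tau=\infty$. Since $g_K(0)=-\log\operatorname{cap}K$, we recover the known limit $\Sigma_n^{1/n}\to(\operatorname{cap}K)^2$.

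\subsubsection{The candidate for a type (3) process}
The candidate in Szabados (2022) has two eigenvalues equal to $1$. Its range is spanned by
\[
(1,0,0)^T,\qquad
\big(0,\ \tfrac13(z+z^{-2}),\ c(z)(2+z^{-3})\big)^T,
\]
where $c>0$ on $\TT$ and
\[
c(z)^2=\frac{7-z^3-z^{-3}}{9(5+2z^3+2z^{-3})}.
\]
The function $c^2$ has simple poles where $z^3=-1/2$, so a loop in $\DD$ changes the sign of $c$. The two resulting planes meet in the first coordinate axis. By Theorem \ref{th:class}, $\rk\Sigma=1<2$. The process is indeed non-regular, and its last two components are predicted with exponentially small error.

\subsubsection{A real analytic density without a rate}
Let $f=uu^*$, where $u=(1,\gamma)^T$ and $\gamma(z)=\sum_{k\ge1}2^{-k!}z^{k!}$. This is a real analytic density of a regular process of rank one. Take $a=(0,1)$.

For $n=k!$, choose $P=(-\gamma_k,1)$, where $\gamma_k$ is the $k$th partial sum. This gives $a\Sigma_na^*=O(4^{-(k+1)!})$. For $n=k!/2$ with $k\ge3$, the coefficient of $z^{k!}$ in $Pu$ equals $2^{-k!}$ for every $P$ admissible in \eqref{eq:min}. This gives $a\Sigma_na^*\ge16^{-n}$. Hence $(a\Sigma_na^*)^{1/n}$ has no limit, and real analyticity cannot replace the hypotheses of Theorem \ref{th:main}.

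\section{Low rank approximation}

Let $\lambda_1(\omega)\ge\dots\ge\lambda_d(\omega)$ be the eigenvalues of $f(\omega)$, and let $1\le k<d$. Suppose that $\lambda_k>\lambda_{k+1}$ a.e., and let $\Pi_k(\omega)$ be the orthogonal projection onto the first $k$ eigenvectors. Brillinger's approximation $\{\X_t^{(k)}\}$ is obtained from $\{\X_t\}$ by the filter $\Pi_k$. It has the least mean square error among linear filters of rank $k$, and its density is $\Pi_kf$; see Brillinger (1981, Chapter 9).

\subsection{Approximation of time series with rational density}

Let $f(\omega)=F(e^{-i\omega})$ with $F$ rational, as for any vector ARMA process. Put
\[
\chi(z,\lambda)=\det(\lambda I-F(z)).
\]
If $\chi$ is irreducible over $\CC(z)$, then the eigenvalues are distinct at all but finitely many frequencies. In that case $\chi=0$ defines a connected compact Riemann surface $\mathcal C$, the \emph{spectral curve}, on which $z$ has degree $d$.

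Let $K\subset\mathcal C$ be the closure of the set of points $(e^{-i\omega},\lambda_j(\omega))$ with $j\le k$, taken over the frequencies with distinct eigenvalues. It is a finite union of analytic arcs. Let $g$ be the continuous function on $\mathcal C\setminus z^{-1}(\infty)$ which vanishes on $K$, is harmonic off $K$, and is such that $g-\log|z|$ is bounded near $z^{-1}(\infty)$. It is the sum of the Green functions of $\mathcal C\setminus K$ with poles over infinity, counted with multiplicity.

\begin{thm}\label{th:pca}
Let $f$ be rational, let $1\le k<d$, and assume that $\lambda_k>\lambda_{k+1}$ a.e.
\begin{itemize}
\item[(a)] The process $\{\X^{(k)}_t\}$ is regular if and only if the coefficients of the polynomial $\chi_k=\prod_{j\le k}(\lambda-\lambda_j(\omega))$ are rational functions of $z$.
\item[(b)] If $\chi$ is irreducible over $\CC(z)$, then $\{\X_t^{(k)}\}$ is deterministic. More precisely, list the points of $\mathcal C$ over $z=0$ with multiplicity as $o_1,\dots,o_d$, in increasing order of $g$. Then $g(o_1)>0$, and the matrices $\Sigma_n^{(k)}$ and $T_n^{(k)}$ of this process satisfy
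\[
\lambda_j\big(\Sigma_n^{(k)}\big)^{1/n}\to e^{-2g(o_j)},\qquad
\frac{\log\det T_n^{(k)}}{n^2}\to-\sum_{j=1}^dg(o_j).
\]
\end{itemize}
\end{thm}

\begin{proof}
The eigenvalues are piecewise algebraic. Hence so is the range of $\Pi_kf$, which is the kernel of $\chi_k(F)$. Also $\log\lambda_k\in L^1$. So Theorem \ref{th:class} applies to $\Pi_kf$.

Every $E_\Gamma$ is invariant under $F$, and therefore so is $N$. The coefficients of the characteristic polynomial $\chi_N$ of $F|_N$ are algebraic and single-valued in $\DD$. They are real on $\TT$, where $F$ is Hermitian. By reflection they are single-valued on the whole sphere, and hence rational. Thus $\chi_N$ is a factor of $\chi$ over $\CC(z)$, of degree $\dim N\le k$.

(a) If $\{\X_t^{(k)}\}$ is regular, then its innovations have rank $k$. So $\dim N=k$ and $\chi_k=\chi_N$. Conversely, suppose that $\chi_k$ is rational. It is coprime to $\chi/\chi_k$, so $\Pi_k$ is a polynomial in $F$ with rational coefficients. Then $\Pi_kf$ is rational, and a process with rational density is regular (Rozanov, 1967).

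(b) Irreducibility forces $N=0$. By Theorem \ref{th:class}, $\Sigma_n^{(k)}\to0$ exponentially. It remains to compute the Green filtration for $\tau=\infty$.

Take $R$ to be the Galois closure of $\mathcal C$, with the fibers over infinity and over the nonzero branch values removed. There are $d$ maps $\pi_1,\dots,\pi_d:R\to\mathcal C$, one for each root of $\chi$. Let $e_1,\dots,e_d\in V$ be corresponding eigenvectors of $F$. The group $G$ permutes the maps $\pi_j$ and the lines $\M e_j$ in the same way, and it does so transitively.

Choose the arcs in (A) to avoid the frequencies at which eigenvalues coincide. Then $E_\Gamma$ is spanned by the $k$ vectors $e_j$ for which $\pi_j(\Gamma)\subset K$. For the other indices, $\pi_j(\Gamma)$ is disjoint from $K$. Transitivity gives (B). Define
\[
p_\xi\Big(\sum_j\phi_je_j\Big)=\max_{\phi_j\ne0}g(\pi_j\xi),\qquad
q_\xi\Big(\sum_j\phi_je_j^*\Big)=\max_{\phi_j\ne0}\{-g(\pi_j\xi)\}.
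\]
Both families are equivariant. The function $g$ is subharmonic, and the maximum principle gives $\log^+|z|\le g\le\log^+|z|+C$. Since $g=0$ on $K$, we have $p\in\PP^\infty$. The function $-g$ is harmonic off $K$, and a member of $E_\Gamma^\perp$ involves only indices $j$ with $\pi_j(\Gamma)\cap K=\emptyset$. So $q\in\QQ^\infty$.

By Remark \ref{re:verify}, $Q^\infty=q$. The exponents \eqref{eq:gj} are therefore the numbers $g(\pi_jo)$. The points $\pi_jo$ run through the fiber over $0$ with multiplicity. Theorems \ref{th:main} and \ref{th:szego} give the two limits, and the exponential decay already shown gives $g(o_1)>0$.
\end{proof}

\subsection{Approximation of generic moving averages and autoregressions}

Let $A(z)$ be the $d\times d$ cyclic shift matrix with its corner entry replaced by $z$, so that $A^d=zI$. Then
\[
F_0=3I+A+A^{-1}
\]
is positive definite on $\TT$. It is the density of a real moving average of order one. Its eigenvalues $3+s+s^{-1}$, where $s^d=z$, are distinct and conjugate over $\CC(z)$. So its characteristic polynomial is irreducible.

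Here $\mathcal C$ is the $s$-sphere, $K$ is the arc $|\arg s|\le\pi k/d$ of the unit circle, and $g=d\,g_K$. Theorem \ref{th:pca} gives
\[
\lambda_j\big(\Sigma_n^{(k)}\big)^{1/n}\to\sin^{2d}\frac{\pi k}{2d},\qquad j=1,\dots,d .
\]
This agrees with Rosenblatt's theorem, since in this example $\{\X_t^{(k)}\}$ is a scalar band-limited series read in blocks of length $d$. Irreducibility is not special to this example.

\begin{pro}\label{pr:generic}
Let $d\ge2$ and $m\ge1$. Consider the real vector space of Hermitian $d\times d$ trigonometric polynomials of degree at most $m$, or its subspace of those with real coefficients. Outside a proper algebraic subset of this space, the characteristic polynomial is irreducible over $\CC(z)$. If a positive definite density $f$, or its inverse $f^{-1}$, belongs to the space and lies outside this subset, then all the approximations $\{\X_t^{(k)}\}$, $1\le k<d$, are deterministic.
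\end{pro}

\begin{proof}
Work first in the complex space of all matrix Laurent polynomials $F$ of degree at most $m$. The coefficients of a monic factor of $\chi$ are, up to sign, elementary symmetric functions of some of the eigenvalues. They are therefore Laurent polynomials of degree at most $dm$, bounded on $\TT$ in terms of $\max_\TT\|F\|$.

By the degree bound, the set of $F$ with reducible $\chi$ is a finite union of projections of algebraic sets, so it is constructible. By the bound on $\TT$ it is closed in the usual topology. Hence it is algebraic. It does not contain $F_0$, which belongs to both real spaces in the statement.

Finally, the characteristic polynomial of $F^{-1}$ is irreducible exactly when that of $F$ is. The last assertion follows from Theorem \ref{th:pca}.
\end{proof}

\begin{rem}
The series in Proposition \ref{pr:generic} are regular and of full rank. If their ordered orthonormal eigenvectors could be chosen in $H^\infty$, then their approximations would be regular, by the result of Szabados (2022) quoted in the Introduction. So his eigenvector condition is not necessary for regularity, and it fails for generic moving averages and autoregressions. For such a series, the optimal approximation of rank $k<d$ has no innovations at all, and its last $n$ values predict the next one with an error that is exponentially small in $n$.
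\end{rem}

\end{document}
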